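# On the equivalence between fluid and packet scheduling policies with many classes in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one server shared by $N$ customer classes. We study the steady state as $N\to\infty$, in the heavy traffic regime where the total workload is of order $N$. The classes are drawn independently from a fixed population with bounded parameters. Their inputs are stationary and ergodic, can fall silent for arbitrarily long periods, and satisfy a finite mean workload condition. We prove that under multiclass processor sharing (MPS) and multiclass random order service (MROS) the classes decouple into FCFS queues with a common random speed, which is determined by the total workload. Two equivalences follow in this limit. For exponential service requirements, MPS and suitably reweighted MROS have the same delay distribution, even with non-Poisson arrivals and class-dependent rates. For general service requirements, a customer with sojourn time $S$ under generalized processor sharing has sojourn time $(S-\delta)^+$ under weighted fair queueing, where $\delta$ is common to all classes. We verify the hypotheses for renewal arrivals with unbounded gaps under moment conditions. A special case gives the heavy traffic limit of the fair sojourn protocol in the M/G/1 queue with finite variance.

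## 1 Introduction

Consider one server that is shared by $N$ classes of customers. Class $i$ has a weight $p_i$ and a cap $\alpha_i\in\{1,2,\dots,\infty\}$. When its queue holds $n_i$ customers, the first $\beta_i=\min(n_i,\alpha_i)$ of them are called eligible. We compare three policies.

Under *MPS*, each eligible customer of class $i$ receives the fraction $p_i/\sum_k p_k\beta_k$ of the server. Caps equal to 1 give generalized processor sharing (GPS). Infinite caps give discriminatory processor sharing (DPS).

Under *MROS*, customers are served one at a time and $n_i$ counts those waiting. Each eligible customer of class $i$ is selected next with probability $p_i/\sum_k p_k\beta_k$. Infinite caps give discriminatory random order service (DROS). We call the policy with caps equal to 1 *random WFQ*.

The third policy is the *packet version of MPS* (PMPS). It serves one customer at a time and prefers the one that MPS would finish first. Without preemption and with caps equal to 1, this is the weighted fair queueing (WFQ) of Demers, Keshav and Shenker [8] and Parekh and Gallager [19]. With preemption, infinite caps and equal weights, it is the fair sojourn protocol (FSP) of Friedman and Henderson [12].

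Avrachenkov and Bodas [2] introduced MPS and MROS. Extending Borst et al. [7], they proved that the waiting time tail under MROS equals the utilization times the sojourn time tail under MPS. Their identity assumes Poisson arrivals and a common exponential service law. It does not determine either distribution, and the policy they call WFQ is the random one. For deterministic WFQ, the basic comparison is one-sided: a packet leaves at most one maximal transmission time later than under GPS [19], but it may leave much earlier [5].

For a fixed number of classes, the heavy traffic limit of GPS is a multidimensional reflected diffusion [20]. Heavy traffic limits are also known for processor sharing, DPS, limited processor sharing and random order service [3, 13, 14, 16, 22, 24]. Head-of-line processor sharing was studied in heavy traffic in [11], and with many symmetric Markovian queues by asymptotic expansions in [18].

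We let the number of classes grow with the congestion, so that the workload per class is of order one. For renewal arrivals this means that the utilization is $1-\Theta(1/N)$, as in the many-server regime of [1]. Under assumptions (A1)–(A4) below, we prove the following as $N\to\infty$.

1. Under MPS and MROS, class $i$ behaves as an FCFS queue with $\alpha_i$ servers of speed $p_iR$. The factor $R$ is a function of the total workload, and given $R$ the classes are independent (Theorem 1).
2. For exponential service requirements with class-dependent rates $\mu_i$, MPS with weights $p_i$ is equivalent to MROS with weights $p_i\mu_i$ (Corollary 1).
3. PMPS advances every MPS departure by one common amount, except that nobody leaves before arriving (Theorem 2).

The main ingredient is a rigidity statement for virtual time (Lemma 2), which needs no Markov structure. It plays the role that convergence of a nonlinear Markov process plays in the Poisson hypothesis [21], and its proof borrows the sliding method [6]. Virtual time goes back to [8, 19], and related time changes appear in [13]. The common advance in item 3 is analogous to the frontier of earliest-deadline-first queues [9]. Mixtures of decoupled queues also arise in critical load balancing [15].

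*Organization:* Section 2 describes the policies in virtual time. Section 3 proves the decoupling theorem and compares MPS with MROS. Section 4 compares MPS with PMPS. Section 5 treats renewal arrivals and gives explicit formulas.

*Notation:* Each class has a random *type*, taking values in a Polish space. The type determines $p$, $\alpha$ and the law of the input. Given the type, the input is a stationary ergodic simple marked point process. Its arrival epochs are $\dots<a_0\le 0<a_1<\cdots$ and its service requirements, or sizes, are $B_j>0$. It has arrival rate $\lambda>0$ and brings work $A(s,t]$ in $(s,t]$, at mean rate $\rho$. Unconditional expectations include the average over types. We put $\bar\rho=E\rho$ and
$$\langle h\rangle=E\sum_{0<a_j\le1}h_j .$$
The law of a *typical customer* is $\langle\,\cdot\,\rangle/\langle1\rangle$.

For MPS and PMPS let $\ell_j=B_j/p$ and $\theta=\rho/(p\alpha)$. For MROS let the $p\ell_j$ be standard exponential variables, independent of everything else, and let $\theta=\lambda/(p\alpha)$. Put $r_*=\operatorname{ess\,sup}\theta$.

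For $r>0$, the *decoupled queue* of a class is the FCFS queue with $\alpha$ servers, arrival epochs $a_j$ and service times $\ell_j/r$. Let $X_j^r$ be the sojourn time of customer $j$ in its minimal stationary regime. The mean workload of a class is
$$w(r)=\Big\langle B\Big(X^r-\frac{\ell}{2r}\Big)\Big\rangle\quad\text{for MPS},\qquad w(r)=\langle BX^r\rangle\quad\text{for MROS}. \tag{1}$$

*Assumptions:* The classes, meaning their types and inputs, are i.i.d. The $N$th system contains classes $1,\dots,N$. Its server has speed $C_N=\sum_{i\le N}\rho_i+c_N$, where the $c_N>0$ are constants with $c_N=o(N)$. Its stationary total workload $V_N(t)$ is the same under all three policies. We assume:

- **(A1)** The quantities $p$, $1/p$, $\lambda$, $\rho$ and the finite values of $\alpha$ are bounded.
- **(A2)** For every $T$, given the type and the input up to time 0, the probability of no arrival in $(0,T]$ is a.s. positive.
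- **(A3)** $w(r)<\infty$ for all $r>r_*$.
- **(A4)** $V_N(0)/N$ converges in distribution to a random variable $U$ with $0<U<\infty$.

## 2 The scheduling policies in virtual time

A *clock* is a nondecreasing right-continuous function $x:\mathbb R\to\mathbb R$. Fix one class and a starting time $s$. For $a_j>s$ define recursively
$$f_j^s[x]=\ell_j+\max\big\{x(a_j-),\ \text{the $\alpha$th largest of the } f_k^s[x] \text{ with } s<a_k<a_j\big\}. \tag{2}$$
The second entry is omitted if there are fewer than $\alpha$ such $k$. These are the departure epochs of an $\alpha$-server FCFS queue with arrival epochs $x(a_j-)$ and service times $\ell_j$.

As $s\downarrow-\infty$, $f_j^s[x]$ increases to a limit $f_j[x]$, the *tag* of customer $j$. No point lies in more than $\alpha$ of the intervals $(f_j-\ell_j,f_j)$.

Let $\psi(y)=\min(y^+,1)$ for MPS and $\psi(y)=\mathbf 1\{y>0\}$ for MROS. Define
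$$Q_t[x;\eta]=\sum_{a_j\le t}B_j\,\psi\Big(\frac{f_j[x]-x(t)+\eta}{\ell_j}\Big),\qquad Z_t[x]=\sup_{a_j\le t}\big(f_j[x]-x(t)\big)^+ .$$
Thus $Q_t[x]:=Q_t[x;0]$ is the workload of the class, and $Z_t[x]$ is the clock advance needed to empty it. The version of $Q_t$ that uses only the customers with $a_j>s$ and the tags $f_j^s$ is denoted by $Q_t^s$. We write $[r]$ for the clock $t\mapsto rt$. Then $X_j^r=f_j[r]/r-a_j$, and Campbell's formula gives $w(r)=EQ_0[r]$.

Three properties follow from (2) by induction and from the monotonicity of $\psi$.

- **(P1)** Suppose $x(t)-x(a_j-)\ge y(t)-y(a_j-)-\eta$ for all $a_j\le t$. Then $f_j[x]-x(t)\le f_j[y]-y(t)+\eta$ for these $j$, so $Q_t[x]\le Q_t[y;\eta]$ term by term. The same holds for queues started at $s$. In particular, $w$ is nonincreasing.
- **(P2)** If $Z_s[x]=0$, then $f_j[x]=f_j^s[x]$ for all $a_j>s$.
- **(P3)** If $s\le t$ and $x(t)-x(s)\ge\eta\ge0$, then $Q_t[x;\eta]\le Q_s[x]+A(s,t]$. In particular, the work done, $J(s,t]=Q_s[x]+A(s,t]-Q_t[x]$, is nonnegative, and $EQ_0[r;\eta]\le w(r)+\bar\rho\eta/r$.

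By Loynes' theorem [4], the $N$th system is empty at arbitrarily negative times. It can therefore be constructed busy period by busy period, together with a clock $v_N$ that has stationary increments and $v_N(0)=0$.

For MPS, let $v_N$ grow at rate $C_N/\sum_kp_k\beta_k$ while the server is busy, and stay constant otherwise. An eligible customer is served at rate $p\dot v_N$. It therefore leaves when $v_N$ reaches $f_j[v_N]$.

For MROS, let $v_N$ move only at selection epochs, where it jumps to the smallest tag of a waiting customer. That customer is selected. The residual times $\ell_j$ of the eligible customers are independent exponentials with rates $p_i$, so the selection probabilities are those of MROS.

In both cases the *delay* of customer $j$ is
$$\inf\{t:v_N(t)\ge f_j[v_N]\}-a_j. \tag{3}$$
This is the sojourn time $S_j$ under MPS and the waiting time $W_j$ under MROS.

PMPS computes the MPS tags and gives priority to the smallest tag, with ties broken by order of arrival. It may be preemptive or not. We denote its sojourn times by $D_j$.

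## 3 Comparing the delay distributions in MPS and MROS

We now state the main result. Sequences indexed by customers carry the product topology.

**Theorem 1.** *Assume (A1)–(A4) for MPS or for MROS, and put*
$$R=\inf\{r>0:w(r)\le U\}.$$
*Then $0<R<\infty$ a.s., and $w(R)=U$ a.s. on $\{R>r_*\}$. For every $k$, the variable $V_N(0)/N$ and the types, inputs and delays of classes $1,\dots,k$ converge jointly in distribution. In the limit, the data $(\text{type},(a_j,B_j,\ell_j)_j)$ of the $k$ classes are independent of each other and of $U$, and customer $j$ has delay $X_j^R$.*

*Proof.* We show that every limit of $v_N$ keeps the mean workload of a class constant, and deduce that it is linear. We use Lemmas 1 and 2, which are proved afterwards and do not depend on this theorem.

*Step 1: the total workload is locally constant.* By the law of large numbers, the net input divided by $N$ tends to zero uniformly on compact intervals. Hence, in probability,
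$$\sup_{|t|\le T}|V_N(t)-V_N(0)|/N\to0. \tag{4}$$
Under MPS, $V_N(t)$ is the sum of $Q_t[v_N]$ over the classes. Under MROS it also includes the residual work of the customer in service. That term is tight, because the fraction of time spent on customers larger than $L$ is their load divided by $C_N$.

*Step 2: tightness of the clocks.* Put
$$K_N(r,t)=\sup_{s\le t}\big[r(t-s)-v_N(t)+v_N(s)\big].$$
Fix $h>0$ and $0<r<r'$. Let $\Delta_N=-v_N(-h)/h$ and
$$\zeta_n=\min\big\{r',\ \big(v_N(-(n-1)h)-v_N(-nh)\big)/h\big\}.$$
Let $F$ be the event that $\zeta_1+\dots+\zeta_n<rn$ for some $n$. The maximal ergodic theorem gives $E[\zeta_1-r;F]\le0$. Outside $F$ we have $K_N(r,0)\le rh$. Therefore
$$P\big(K_N(r,0)>rh,\ \Delta_N\ge r'\big)\le\frac{E(r-\Delta_N)^+}{r'-r}. \tag{5}$$

Given $u>0$, Lemma 1(c) lets us choose $r$ and $h$ with $w(r)+\bar\rho h<u$. If $K_N(r,0)\le rh$, then (P1) gives $Q_0[v_N]\le Q_0[r;rh]$ for every class. These bounds are i.i.d., with mean less than $u$ by (P3). The law of large numbers and (5) give
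$$\limsup_N P\big(V_N(0)>uN,\ \Delta_N\ge r'\big)\le \frac r{r'-r}.$$
Cover $[-T,T]$ by finitely many intervals of length $h$. By stationarity and (4),
$$\lim_{M\to\infty}\limsup_NP\big(v_N(T)-v_N(-T)>M\big)\le P(U\le2u).$$
Since $u$ is arbitrary, the random measures $dv_N$ are tight in the vague topology.

Any subsequence therefore has a further subsequence along which
$$\Omega_N=\big(V_N(0)/N,\ dv_N,\ (K_N(r,t))_{r,t\in\mathbb Q,\,r>0}\big)\ \Rightarrow\ \Omega=\big(U,\ dv,\ (K(r,t))\big),$$
with $K(r,t)\in[0,\infty]$. We set $v(0)=0$. The measure $dv$ is stationary, so it a.s. has no rational atoms. The law of $(dv,K)$ is invariant under rational shifts.

Between times $t<t'$, the value of $K_N(r,\cdot)$ changes by at most $r(t'-t)+v_N(t')-v_N(t)$. So the finiteness of $K(r,t)$ does not depend on $t$. By the ergodic theorem, $\bar r=\lim_{t\to\pm\infty}v(t)/t$ exists in $[0,\infty]$.

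*Step 3: a randomly chosen class.* Let $\xi_i$ list the data of class $i$, including $p$ and $\alpha$. Append $Z_t[r]$ and $Q_0[r;\eta]$, for all rational parameters, as additional $[0,\infty]$-valued coordinates. The empirical law of $\xi_1,\dots,\xi_N$ converges weakly to the law of $\xi_1$.

By Skorokhod's representation, we may assume that the following all hold a.s., for all rational parameters:

- $\Omega_N\to\Omega$, and the empirical laws converge;
- the class averages of $A(s,t]$, and of $Q_0[r;\eta]$ for $r>r_*$, converge to their means;
- the class averages of $Q_t[v_N]$ converge to $U$.

Fix an outcome and let $\xi^N$ be one of the $N$ classes, chosen uniformly. Write $E'$ for expectation over this choice. A second use of Skorokhod's representation gives $\xi^N\to\xi$ a.s., where $\xi$ has the law of $\xi_1$ and is independent of $\Omega$. Below, functionals of $v_N$ refer to $\xi^N$, and functionals of $v$ refer to $\xi$.

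Almost surely, the arrival epochs of $\xi$ are irrational continuity points of $v$. Hence $f_j^s[v_N]\to f_j^s[v]$ for rational $s$, and
$$\liminf_N f_j[v_N]\ge f_j[v]. \tag{6}$$
Since $\psi$ is nondecreasing and lower semicontinuous, Fatou's lemma gives
$$\Phi_t:=E'Q_t[v]\le U\qquad\text{for rational } t.$$
Lemma 1(a) now shows that $\theta<\bar r$ a.s. By independence, $\bar r\ge r_*$ a.s.

*Step 4: the chosen class forgets the remote past.* In (5), let $N\to\infty$ and then $h\to\infty$. This gives
$$P\big(K(r,0)=\infty,\ \bar r>r'\big)\le\frac{E(r-\bar r)^+}{r'-r}\le\frac{(r-r_*)^+}{r'-r}.$$
Taking $r<r'<r_*$ shows that $K(r,0)<\infty$ a.s. for all rational $r<r_*$. Fixing $r'>r_*$ and letting $r\downarrow r_*$ shows that
$$\text{a.s. on }\{\bar r>r_*\},\quad K(r,0)<\infty\ \text{ for some rational } r>r_*. \tag{7}$$
If $\theta=r_*$, then $\bar r>r_*$. So in every case there is a.s. a rational $r>\theta$ with $K(r,\cdot)<\infty$.

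Fix a rational $r$. For integers $s<t$, let $F_{s,t}$ be the event that $\xi$ has no arrival in $(s,t]$ and
$$v(t)-v(s)>Z_s[r]+K(r,s).$$
Let $F_\infty$ be the event that some $F_{s,t}$ occurs for arbitrarily negative $t$. It belongs to the $\sigma$-field $\mathcal G$ generated by $\Omega$, the type, and the history of $\xi$ up to time 0.

By Poincaré recurrence, $\bigcup_tF_{0,t}\subset F_\infty$ a.s. By (A2), Lemma 1(b) and $\bar r>0$,
$$P\Big(\bigcup_tF_{0,t}\,\Big|\,\mathcal G\Big)>0\quad\text{on }\{\theta<r,\ K(r,0)<\infty\}.$$
Since $F_\infty\in\mathcal G$, it follows that $F_\infty$ occurs a.s. on this set.

On $F_{s,t}$, property (P1) gives $Z_t[v_N]=0$ for all large $N$. By (P2) and (6), therefore, a.s.
$$f_j[v_N]\to f_j[v]\ \text{ for all } j,\qquad Q_t[v_N]\to Q_t[v]\ \text{ for rational } t. \tag{8}$$
For MROS, the second limit also uses that $f_j[v]\ne v(t)$ a.s., which holds because $\ell_j$ has a density.

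*Step 5: identification of the limit.* Let $s<t$ be rational. The $E'$-mean of the work $J(s,t]$ done on $\xi^N$ tends to $\bar\rho(t-s)$. This work is nonnegative, so (8) and Fatou's lemma give
$$\Phi_s+\bar\rho(t-s)-\Phi_t\le\bar\rho(t-s).$$
Thus $\Phi_s\le\Phi_t$. These finite variables have the same law, so they are equal a.s. In particular, equality holds in Fatou's lemma, and
$$\text{the work } J(s,t] \text{ done on } \xi^N \text{ is uniformly integrable under } E'. \tag{9}$$

By (P3), $\bar\rho t-\Phi_t$ is nondecreasing in real $t$. Hence $\Phi$ is constant on $\mathbb R$. Lemma 2 now gives $v(t)=\bar rt$, with $0<\bar r<\infty$ and $w(\bar r)=\Phi_0\le U$.

Suppose $\bar r>r_*$. By (7) and (P1), eventually $Q_0[v_N]\le Q_0[r;\eta]$ for some rational $r>r_*$ and $\eta$. These bounds converge together with their $E'$-means, so they are uniformly integrable. Hence $w(\bar r)=U$, and the strict monotonicity in Lemma 2 gives $\bar r=R$.

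If instead $\bar r=r_*$, then $w(r_*)\le U$. By Lemma 1(a), $w$ is infinite below $r_*$, so again $\bar r=R$.

By (3) and (8), the delays of $\xi^N$ converge to $f_j[R]/R-a_j=X_j^R$. Finally, choose $k$ classes independently in this way. They are distinct with probability tending to one, so exchangeability gives the claim for classes $1,\dots,k$. The limit does not depend on the subsequence. ∎

**Lemma 1.** *Assume (A1) and (A2).*

*(a) Let $v$ be a random clock with stationary increments and asymptotic slope $\bar r$, independent of the class. If $Q_0[v]<\infty$ a.s., then $\theta<\bar r$ a.s.*

*(b) Almost surely on $\{\theta<r\}$, $Z_t[r]<\infty$ for all $t$.*

*(c) Under (A3), $w(r)\to0$ as $r\to\infty$.*

*Proof.* (a) On $\{\bar r=0\}$ the clock is a.s. constant, which makes $Q_0[v]$ infinite. So $\bar r>0$ a.s. This settles the case $\alpha=\infty$, where $\theta=0$.

Let $\alpha<\infty$. Suppose infinitely many customers with $a_j\le0$ had $f_j>v(0)$. Then every customer would have $f_j\ge v(0)+\ell_j$, and $Q_0[v]$ would be infinite. So there are finitely many, and their tags are finite by (2). Thus $Z_0[v]<\infty$.

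Let $I(s,t)$ be the measure of the part of $[v(s),v(t)]$ that is covered by no interval $(f_j-\ell_j,f_j)$. Then
$$\sum_{0<a_j\le T}\ell_j\le\alpha\big(v(T)-v(0)+Z_T[v]-I(0,T)\big).$$
The left side is asymptotic to $\alpha\theta T$, and $Z_T[v]/T\to0$ in probability. So $I(0,T)/T\to0$ in probability on the invariant event $\{\theta\ge\bar r\}$. Since $I$ is additive and stationary, the ergodic theorem shows that $I\equiv0$ a.s. on this event.

Now condition on $v$, the type and the past. By (A2), with positive probability nobody arrives until the clock has advanced by more than $Z_0[v]+1$. In that case $I\not\equiv0$. Hence $P(\theta\ge\bar r)=0$.

(b) For $\alpha<\infty$ we use the Kiefer–Wolfowitz–Loynes theorem [4, §2.3]: with stationary ergodic input and load less than $\alpha$, the minimal stationary workload vector of an $\alpha$-server FCFS queue is finite. For $\alpha=\infty$, the number of customers present has finite mean.

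(c) Fix $r>r_*$. By (P1), $Q_0[r']=0$ as soon as $(r'-r)|a_0|\ge Z_0[r]$. Also $Q_0[r']\le Q_0[r]$ for $r'\ge r$, so dominated convergence applies. ∎

**Lemma 2.** *Assume (A1) and (A2). Let $x$ be a deterministic clock such that $EQ_t[x]=\varphi<\infty$ for all real $t$. Then $x(t)-x(0)=rt$ for some $r\in(0,\infty)$, and $w(r)=\varphi$. Moreover, $w$ is strictly decreasing where it is finite.*

*Proof.* Put $d_*(h)=\inf_t\,[x(t+h)-x(t)]$.

*Step 1: there is $\gamma>0$ with $d_*(h)\ge\gamma h$ for all $h$.* It suffices to treat $h\le1$. Let $\eta=x(t+h)-x(t)$. Since $EJ(t,t+h]=\bar\rho h$, it is enough to bound this mean by a constant times $\eta$, uniformly in $t$.

Under MROS, $\ell_j$ is exponential and, given the type, independent of $f_j-\ell_j$ and of the input. So the conditional probability of $x(t)<f_j\le x(t+h)$ is at most $p\eta$ times that of $f_j>x(t)$. Hence $EJ(t,t+h]\le(\sup p)(\varphi+\bar\rho)\eta$.

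Under MPS, a class with finite cap receives at most $p\alpha\eta$. A class with infinite cap receives at most $p\eta$ for each customer present at $t$ or arriving in $(t,t+h]$. It remains to bound the mean number present in such classes, if they occur with positive probability.

Choose $\epsilon>0$ with $m=\langle B\mathbf 1\{\alpha=\infty,\ \ell>2\epsilon\}\rangle>0$. If $x(t)-x(t-T)\le\epsilon$, then $\varphi\ge mT/2$. So $d_*(T_0)\ge\epsilon$ for any $T_0>2\varphi/m$. A customer of an uncapped class therefore stays at most $T_0(\ell/\epsilon+1)$. The mean number present is at most $T_0\langle\ell/\epsilon+1\rangle<\infty$, as required.

*Step 2: the slowest long-run slope.* The function $d_*$ is superadditive, so $r_0=\lim_{T\to\infty} d_*(T)/T$ exists in $[\gamma,\infty]$. We claim that
$$w(r_0)\le\varphi\quad\text{if } r_0<\infty. \tag{10}$$
Fix $r>r_0$, $h>0$ and an integer $n$. There is a $t$ with $x(t)-x(t-kh)\le rkh$ for all $1\le k\le n$. Otherwise, from every time we could step back by between $h$ and $nh$ over an interval of average slope above $r$. Chaining these steps would give $d_*(T)\ge r(T-nh)$, contrary to $r>r_0$.

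Applying (P1) at this $t$ gives $\varphi\ge EQ_0^{-nh}[r;-rh]$. Let $n\to\infty$, $h\downarrow0$ and $r\downarrow r_0$. Since $\psi$ is left-continuous, monotone convergence proves (10).

By (10) and Lemma 1(a), $\theta<r_0$ a.s. This is trivial if $r_0=\infty$. Choose $r_1\in(0,r_0)$ with $P(\theta<r_1)>0$. For some $K\ge0$,
$$x(t)-x(s)\ge\max\{\gamma(t-s),\ r_1(t-s)-K\}\qquad\text{for all } s<t.$$
Call any clock with this property *admissible*.

*Step 3: a strict comparison inequality.* Call customer $j$ *fresh* if
$$\gamma(a_j-a_{j-1})>Z_{a_{j-1}}[r_1]+K.$$
By (P1), a fresh customer finds its class empty under every admissible clock $y$. Hence $f_j[y]=y(a_j-)+\ell_j$. The fresh customers form a stationary point process, whose intensity is positive by (A2) and Lemma 1(b). Define
$$g(q)=\big\langle B\,\psi(1-q/\ell)\,\mathbf 1\{\text{fresh}\}\big\rangle.$$
Under MROS this equals $\langle Be^{-pq^+}\mathbf 1\{\text{fresh}\}\rangle$. Under either policy, $g$ is continuous and nonincreasing, and it is strictly decreasing on some interval $[0,2b]$ with $b>0$.

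Let $y$ and $z$ be admissible clocks that vanish at 0. Suppose $y\le z+\eta$ on $(-\infty,0]$ and $EQ_0[y]<\infty$. By (P1), every term of $Q_0[z;\eta]-Q_0[y]$ is nonnegative. Keeping only the fresh customers and using Campbell's formula gives
$$EQ_0[z;\eta]-EQ_0[y]\ \ge\ \int_0^\infty\big[g(-z(-s)-\eta)-g(-y(-s))\big]\,ds, \tag{11}$$
and the integrand is nonnegative.

*Step 4: sliding.* Fix $h$ with $d_*:=d_*(h)\le b$. By right-continuity of $x$, every sufficiently small $h$ qualifies. Put $d(t)=x(t+h)-x(t)$. Apply (11) with
$$y=x(t+\cdot)-x(t),\qquad z=x(t+h+\cdot)-x(t+h),\qquad \eta=d(t)-d_*.$$
This is allowed because $z(-s)+\eta-y(-s)=d(t-s)-d_*\ge0$.

By (P3) and the hypothesis, the left side of (11) is at most $\bar\rho\eta/\gamma$. For $\eta/\gamma\le s\le h$ we have $0\le-z(-s)-\eta\le b$. Let
$$\omega(e)=\min_{0\le q\le b}\,[g(q)-g(q+e)],$$
which is nondecreasing and positive for $e>0$. For $\eta\le\gamma h$ we obtain
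$$\int_{\eta/\gamma}^h\omega\big(d(t-s)-d_*\big)\,ds\le\bar\rho\eta/\gamma. \tag{12}$$

Take $t_n$ with $d(t_n)\to d_*$. By (12), along a subsequence $d(t_n-s)\to d_*$ for almost every $s\in(0,h)$. Choose such an $s$ in $(h/2,h)$ and repeat the argument from $t_n-s$. Continuing in this way, a diagonal subsequence gives $d(t_n-s)\to d_*$ for almost every $s>0$.

There is therefore an $s$ for which convergence holds at all of $s,s+h,s+2h,\dots$. Adding $k$ consecutive increments gives $d_*(kh)\le kd_*(h)$. Hence $r_0\le d_*(h)/h$ for all small $h$. It follows that $r_0<\infty$ and
$$x(t)-x(s)\ge r_0(t-s)\qquad\text{for all } s<t.$$

*Step 5: conclusion.* Apply (11) with $y=x(t+\cdot)-x(t)$, $z(s)=r_0s$ and $\eta=0$. By (10),
$$0\ge w(r_0)-\varphi\ge\int_0^\infty\big[g(r_0s)-g(x(t)-x(t-s))\big]\,ds\ge0.$$
So for every $t$ we have $x(t)-x(t-s)=r_0s$ for almost every $s<b/r_0$. Since $x$ is monotone, it is linear with slope $r_0$, and $w(r_0)=\varphi$.

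Finally, let $r<r'$ with $w(r)<\infty$. The clock $x(t)=rt$ satisfies the hypothesis of the lemma. Applying (11) with $z=x$ and $y(t)=r't$ gives $w(r')<w(r)$. ∎

The number of arrivals in $(0,1]$ has a fixed integrable law. Theorem 1 therefore also gives the limiting delay of a typical customer. We may condition on the type lying in any set of positive probability, by appending the indicator of that set to $\xi$.

**Remark 1.** If $w(r_*)<\infty$, the proof shows that typical classes hold mean workload $\min(U,w(r_*))$. Any excess sits in a vanishing fraction of the classes. This parallels condensation in large closed networks [17].

We can now remove both restrictions of [2] in the limit.

**Corollary 1.** *Suppose that, given the type, the sizes are i.i.d. exponential with rate $\mu$ and independent of the arrivals. Let $\mu$ and $1/\mu$ be bounded functions of the type, and assume (A1)–(A4) for MPS with weights $p$. Let $S$ be the sojourn time of a typical customer under this policy, and $W$ the waiting time under MROS with weights $p\mu$. Then*
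$$\sup_{t\ge0}|P(S>t)-P(W>t)|\to0\qquad\text{as } N\to\infty.$$
*The same holds conditionally on any set of types of positive probability.*

*Proof.* Under both policies the $\ell_j$ are i.i.d. exponential with rate $p\mu$ and independent of the arrivals. So the decoupled queues have the same law, and $\theta$ is the same. Since $E[B^2\mid\text{type}]=2/\mu^2$, both expressions in (1) equal $\langle X^r/\mu\rangle$. The assumptions therefore hold for MROS as well, with the same $U$ and $R$. By Theorem 1 the two delays have the same limit law. That law is continuous, so the convergence is uniform in $t$. ∎

## 4 Comparing the sojourn times in MPS and its packet version

The next equivalence needs no exponential assumption, and it holds customer by customer. Define $\delta(r)$ by
$$\big\langle B\min(X^r,\delta(r))\big\rangle=\frac{\langle B\ell\rangle}{2r}. \tag{13}$$
Here $\langle B\ell\rangle<\infty$ by (1), (A3) and $X^r\ge\ell/r$. As a function of $\delta$, the left side is continuous and concave, and it rises from 0 to at least $\langle B\ell\rangle/r$. So there is exactly one solution, and it is positive.

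**Theorem 2.** *Assume (A1)–(A4) for MPS. Run MPS and PMPS, preemptive or not, on the same input. Then, jointly with the convergence in Theorem 1,*
$$(S_j,\ D_j)\ \Rightarrow\ \big(X_j^R,\ (X_j^R-\delta(R))^+\big).$$
*In particular, this holds for GPS and WFQ.*

*Proof.* We use the construction in the proof of Theorem 1 and write $\delta=\delta(R)$. Fix rational numbers $t<z$. Call a customer *late* if its MPS departure occurs after $z$, that is, if its tag exceeds $v_N(z)$.

For $s\le z$, let $Y(s)$ be the total size of the late customers that have arrived by time $s$. Let $G(s)$ and $\Pi(s)$ be the service they have received by then under MPS and PMPS respectively. Let $B^*$ be the largest size of a late customer that has arrived by time $t$.

Both $Y-G$ and $Y-\Pi$ are at most $V_N$. When PMPS starts or resumes a late customer, only late customers are present, so $Y-\Pi=V_N$ at that moment. Considering the last such moment up to time $t$ gives
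$$\big(Y(t)-V_N(t)\big)^+\le\Pi(t)\le\sup_{s\le t}\big(Y(s)-V_N(s)\big)^++B^*. \tag{14}$$

*Step 1: two negligible terms.* We claim that for every $\epsilon>0$,
$$\lim_{T\to\infty}\limsup_NP\big(G(-T)>\epsilon N\big)=0,\qquad P(B^*>\epsilon N)\to0. \tag{15}$$
For nonnegative shift-covariant functions $h_j$, Campbell's formula gives
$$E\sum_{\text{all customers}}\int_t^zh_j\,dv_N=N(z-t)\Big\langle\int_{\mathbb R}h_j\,dv_N\Big\rangle. \tag{16}$$
Recall also that $v_N(z)-v_N(t)\to R(z-t)>0$.

For the first claim, let $-T\le t$. A late customer that has received MPS service by time $-T$ is in service throughout $[t,z]$, and has $S_j\ge T+z$. Take $h_j(s)=B_j$ when $j$ is in MPS service at time $s$ and $S_j\ge T+z$, and $h_j(s)=0$ otherwise. Then (16) gives
$$E\big[G(-T)\,(v_N(z)-v_N(t))\big]\le N(z-t)\big\langle B\ell\,\mathbf 1\{S\ge T+z\}\big\rangle.$$
The sojourn times are tight by Theorem 1, and $\langle B\ell\rangle<\infty$. This proves the first claim.

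For the second, take $h_j(s)=\mathbf 1\{B_j>\epsilon N,\ 0<f_j-v_N(s)\le MN/p\}$. A customer present under MPS at time $t$ has $p(f_j-v_N(t))\le V_N(t)$. So on the event $\{B^*>\epsilon N,\ V_N(t)\le MN\}$, the sum in (16) is at least $v_N(z)-v_N(t)$. The right side of (16) is at most
$$(z-t)M\epsilon^{-2}\big\langle B\ell\,\mathbf 1\{B>\epsilon N\}\big\rangle,$$
which tends to zero. Letting $M\to\infty$ completes the proof of (15).

*Step 2: the limit of $\Pi(t)/N$.* We have $Y(t)-V_N(t)=G(t)-H(t)$, where $H(t)$ is the MPS workload at time $t$ of the customers that are not late.

The contributions of the randomly chosen class to $G(t)-G(-T)$ and to $H(t)$ converge a.s. This follows from Step 4 of Theorem 1, since the stationary decoupled queue a.s. has no departure at time $z$. Both contributions are bounded by $J(-T,z]$, which is uniformly integrable by (9).

Together with (15), this shows that $(Y(t)-V_N(t))/N$ converges in probability to the corresponding mean for the decoupled queue. That mean is $m(z-t)$, where
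$$m(y)=\Big[\big\langle B(X^r-y)^+\big\rangle-w(r)\Big]_{r=R}=\Big[\frac{\langle B\ell\rangle}{2r}-\big\langle B\min(X^r,y)\big\rangle\Big]_{r=R}.$$
By (13), $m$ is positive below $\delta$ and negative above $\delta$.

For $s\le-T$ we have $Y(s)-V_N(s)\le G(-T)$. For $-T\le s\le t$, (4) gives $Y(s)-V_N(s)\le Y(t)-V_N(t)+o(N)$. Hence (14) and (15) yield
$$\Pi(t)/N\to m(z-t)^+ \tag{17}$$
in probability. Along a further subsequence, (17) and $B^*/N\to0$ hold a.s. for all rational $t<z$.

*Step 3: departure times.* Consider a customer of the randomly chosen class. Let $a$ and $d$ be the limits of its arrival time and its MPS departure time.

Suppose $a<t<d-\delta$, and choose $z\in(t+\delta,d)$. The customer is late for large $N$, and $\Pi(t)/N\to0$. So the share of its class in $\Pi(t)$ tends to zero in $E'$-mean. Its size has a positive limit. With probability tending to one, it has therefore not left the PMPS system by time $t$.

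Suppose instead that $\max(a,d-\delta)<t<t'<t+\delta$, and choose $z\in(t+\delta,t'+\delta)$. The customer is not late for large $N$. By (17), $\Pi(t')-\Pi(t)$ is of order $N$, so it eventually exceeds the size of any late customer that has arrived by $t'$. PMPS must therefore start or resume a late customer during $(t,t']$. At that moment our customer has already left.

The PMPS departure time thus converges to $\max(a,d-\delta)$, which proves the theorem. ∎

## 5 Explicit limits for renewal arrivals

We now check the assumptions for renewal classes.

**Lemma 3.** *Assume (A1) and $c_N\to c\in(0,\infty)$. Given the type, let the arrivals form a stationary renewal process whose gap $\chi$ has unbounded support. Let the sizes be i.i.d. and independent of the arrivals. Suppose that $E[B^2\mid\mathrm{type}]$ and $E[\chi^3\mid\mathrm{type}]$ are bounded. Then (A2)–(A4) hold for MPS and MROS, and $U$ is exponential with mean $\sigma^2/(2c)$, where*
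$$\sigma^2=E\big[\lambda\big(\operatorname{Var}(B\mid\mathrm{type})+\rho^2\operatorname{Var}(\chi\mid\mathrm{type})\big)\big].$$

*Proof.* The unbounded support of $\chi$ gives (A2).

For (A3), condition on the type and let $\alpha<\infty$. The mean waiting time in an FCFS GI/GI/$\alpha$ queue is at most that under cyclic assignment to the servers [23]. Kingman's single-server bound then shows that the mean waiting time in the decoupled queue is at most
$$\frac{\lambda\,\big(\alpha\operatorname{Var}\chi+r^{-2}\operatorname{Var}\ell\big)}{2\alpha(1-\theta/r)}.$$
For $r>r_*$ this is bounded over the types. For $\alpha=\infty$ there is no waiting. A customer's waiting time is independent of its own size, so $w(r)\le\langle BX^r\rangle<\infty$.

For (A4), let $O(s)$ be the time elapsed since the last arrival at time $-s$. Then
$$A(-s,0]-\rho s=M(s)+\rho\big(O(s)-O(0)\big),\qquad M(s)=\sum_{-s<a_j\le0}\big(B_j-\rho(a_j-a_{j-1})\big).$$
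The process $M$ is a martingale, and its quadratic variation has mean $\sigma^2s$. Put
$$\widehat M_N(t)=\frac1N\sum_{i\le N}M_i(Nt),\qquad \Gamma_N(s)=\frac1N\sum_{i\le N}\big(\rho_iO_i(s)-E[\rho O(0)]\big).$$
Then
$$V_N(0)/N=\sup_{t\ge0}\big[\widehat M_N(t)+\Gamma_N(Nt)-\Gamma_N(0)-c_Nt\big].$$

The ergodic averages $[M](s)/s$, $s\ge1$, are uniformly integrable. The weak law of large numbers therefore gives $[\widehat M_N](t)\to\sigma^2t$ in probability. The largest jump of $\widehat M_N$ on $[0,t]$ has mean square at most
$$\epsilon^2+t\big\langle(B-\rho\chi)^2\,\mathbf 1\{|B-\rho\chi|>\epsilon N\}\big\rangle$$
for every $\epsilon>0$, so it tends to zero in mean. These are the hypotheses of the martingale functional central limit theorem [10, Theorem 7.1.4]. Hence $\widehat M_N$ converges to Brownian motion with variance parameter $\sigma^2$.

Since $\rho O(0)$ has finite variance, the variables $N\Gamma_N(0)^2$ are uniformly integrable. Thus $P(|\Gamma_N(s)|>y)\le o(1)/(Ny^2)$, uniformly in $s$ and in $y\ge\epsilon$. Sum this over $s=0,h,2h,\dots$. With probability tending to one, $|\Gamma_N(s)|\le\epsilon(1+s/N)$ on the whole grid. Restricting $Nt$ to the grid changes the supremum by at most $hC_N/N$.

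Doob's inequality on dyadic intervals gives
$$P\big(\widehat M_N(t)>ct/4\ \text{ for some } t\ge T\big)=O(1/T),$$
uniformly in $N$. So the supremum may be restricted to a bounded interval. Letting $h,\epsilon\downarrow0$, we find that $V_N(0)/N$ converges to the supremum of a Brownian motion with drift $-c$ and variance parameter $\sigma^2$. This supremum is exponential with mean $\sigma^2/(2c)$. ∎

For Poisson classes with caps equal to 1, the decoupled queue is M/G/1 under GPS and M/M/1 under random WFQ. Write $m_k=E[B^k\mid\text{type}]$. Then $\sigma^2=E[\lambda m_2]$, and for $r>r_*$,
$$w(r)=E\Big[\frac{\lambda m_2}{2(pr-\rho)}\Big]\quad\text{for GPS},\qquad w(r)=E\Big[\frac{\rho}{pr-\lambda}\Big]\quad\text{for random WFQ}.$$
For identical classes, the equation $w(R)=U$ can be solved directly. Theorems 1 and 2 then give the following, where $\mathcal E$ and $\mathcal E'$ are independent standard exponentials.

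**Corollary 2.** *Consider identical Poisson classes with i.i.d. sizes, $p=\alpha=1$, $m_2<\infty$ and $c_N\to c\in(0,\infty)$. The delay of a typical customer has the following limit in distribution.*

- *Under GPS, it is the sojourn time $S$ in an M/G/1 FCFS queue with arrival rate $\lambda$ and random server speed $R=\rho+c/\mathcal E$.*
- *Under WFQ, it is $(S-\delta(R))^+$. For a constant size $B$, $\delta(R)=B/(2R)$.*
- *Under random WFQ, it is $\dfrac{m_2}{2m_1c}\,\mathcal E\mathcal E'$.*

The last law is the one Kingman found for single-class random order service [16]. Put $m_e=m_2/(2m_1)$. Given $\mathcal E$, the first and last limits have means
$$\frac{\mathcal E}{c}\cdot\frac{\rho\mathcal E\,m_e+c\,m_1}{\rho\mathcal E+c}\qquad\text{and}\qquad\frac{\mathcal E}{c}\,m_e.$$
Unless $m_2=2m_1^2$, one of these always exceeds the other. So the exponential assumption cannot simply be dropped from Corollary 1.

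A Poisson stream can be split into any number of classes. Theorem 2 therefore also has a consequence for a single class.

**Corollary 3.** *Consider the stationary M/G/1 queue with unit speed, utilization $\varrho$, and a fixed size distribution with $B>0$ and $EB^2<\infty$. Let $\kappa$ solve $E[B\min(B,\kappa)]=EB^2/2$. As $\varrho\uparrow1$, the sojourn times under FSP and processor sharing satisfy*
$$(1-\varrho)\,T^{FSP}\Rightarrow(B-\kappa)^+\mathcal E,\qquad \frac{ET^{FSP}}{ET^{PS}}\to\frac{E(B-\kappa)^+}{EB},$$
*where $\mathcal E$ is independent of $B$.*

*Proof.* Take $N=\lfloor1/(1-\varrho)\rfloor$ Poisson classes with $p=1$, $\alpha=\infty$ and $\lambda=1/EB$, and let $C_N=N/\varrho$. This is the given queue with all times divided by $C_N$, and $c_N=(1-\varrho)C_N\to1$.

Here $X^r=B/r$ and $w(r)=\lambda EB^2/(2r)$. Lemma 3 gives $1/R=\mathcal E$, and (13) gives $\delta(R)=\kappa\mathcal E$. The first limit follows from Theorem 2.

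Similarly $(1-\varrho)T^{PS}\Rightarrow B\mathcal E$, and both sides have mean $EB$. So these variables are uniformly integrable. No customer leaves later under FSP than under processor sharing [12], and hence the scaled FSP means converge too. ∎

For exponential sizes with mean one, $e^\kappa=2+\kappa$. The limiting ratio of mean sojourn times is then $e^{-\kappa}\approx0.318$.

## 6 Discussion

Under (A1)–(A4), the interaction between many classes reduces to a single random speed. This determines the limiting delays under MPS, MROS and PMPS, and it explains how the three policies are related. Random selection offers each eligible customer an exponential holding time, whatever its size. It therefore reproduces processor sharing when sizes are exponential. Selection by smallest tag reproduces processor sharing for any size distribution, up to an advance that is fixed by work conservation.

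Unlike the identity in [2], these equivalences are asymptotic, and the proofs give no rate of convergence. We have verified (A3) and (A4) only for renewal input. Assumption (A2) excludes periodic sources. Sampling from a fixed population excludes an isolated class whose normalized load stays above $r_*$. We expect the workload of such a class to enter the limit as an additional state variable. That case, and networks of fair queueing servers, are left open here.
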